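\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\br}{\bar\rho}
\newcommand{\Os}{O^{*}}

\begin{document}

\title{\bf Two-Stage Estimation of Bounded-Variable Means\\ within One Sample of the Minimax Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the mean of a random variable in $[0,1]$ with margin of error $\vep$ and guaranteed confidence $1-\delta$. Let $n^*$ be the smallest fixed sample size with which this can be done, and let $z$ be the two-sided normal quantile. We construct a two-stage scheme which never takes more than $n^*+1$ samples and which, for every distribution, takes on average at most $z^2\sigma^2/\vep^2+(1+o(1))(z/\vep)\ln(1/\vep)$ samples as $\vep\to0$, where $\sigma^2$ is the unknown variance. The extra sample cannot be removed in general. Under this limit on the sample size, the second term is optimal, with its constant, among all sequential schemes. If the limit is raised to $n^*+\vep^{-\beta}$, the optimal second term is multiplied by exactly $1-\beta$. The analysis also determines $n^*$ to within one sample.
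\end{abstract}

\section{Introduction}

Many Monte Carlo computations and statistical experiments call for an estimate of the mean $\mu$ of a random variable $Z\in[0,1]$ from i.i.d.\ samples $Z_1,Z_2,\ldots$. A \emph{scheme} consists of a stopping time $\bn$ and an estimator $\wh\mu$, both of which may use auxiliary random numbers. We call it \emph{valid} if
\[
\Pr\{|\wh\mu-\mu|\le\vep\}\ge1-\delta\qquad\text{for every distribution on }[0,1].
\]
A scheme has two costs: the maximum of $\bn$, which must be budgeted in advance, and the expectation of $\bn$. The benchmark for the first is the least sample size $n^*=n^*(\vep,\delta)$ of a valid one-stage scheme. The benchmark for the second is the normal-theory size $z^2\sigma^2/\vep^2$, where $\sigma^2$ is the variance of $Z$ and $z$ is the upper $\delta/2$ quantile of the standard normal distribution.

Chen \cite[Theorems 1 and 9]{Chen} gave multistage schemes with guaranteed confidence for binomial parameters and for bounded means. His analytic guarantee comes from a union bound over the stages. With $j$ stages, it replaces $z^2$ by $2\ln(2j/\delta)$ in both costs, and his Theorem 1 takes $j$ of order $\ln(1/\vep)$. In particular, the maximum sample size exceeds the fixed size given by Hoeffding's inequality \cite{Hoeffding}.

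Other work has mostly treated the two costs separately. Chow and Robbins \cite{CR} reach the normal-theory size with asymptotic confidence. For binomial parameters, Chen and Chen \cite{CC} tune rules like those of \cite{Chen} numerically and prove first-order optimality, while Asparouhov \cite{Asp} and Yaacoub, Moustakides and Mei \cite{YMM} minimize the expected size averaged over a prior. For bounded variables, valid stopping rules that adapt to the variance are given in \cite{DKLR,MSA,HC}, and the recent fixed-size intervals of \cite{Ming,MR} attain the normal-theory width to first order. As for the maximum size, the Push algorithm of Asparouhov and Lorden (see \cite{BC}) computes the shortest monotone fixed-width binomial interval for a given sample size. It does not stop early.

In this paper, we determine how far the two costs conflict. One sample beyond $n^*$ is enough to bring the expected size down to the normal-theory value at first order, for all distributions at once. Without that sample, substantial early stopping can be impossible. Some conflict remains at second order, and we find its exact size.

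Several ingredients are classical: two-stage sampling \cite{Stein}, the shrinkage estimator and beta prior of Hodges and Lehmann \cite{HL}, uniform smoothing of a binomial count \cite{Stevens}, the reduction of bounded variables to Bernoulli variables \cite[Section 4]{Chen}, and Bayesian lower bounds for sequential intervals \cite{SW}. Restricting shrinkage to part of the parameter space is in the spirit of \cite{EM,Bickel}. Differential inequalities like the one in Lemma \ref{Lrho} are familiar from second-order minimax theory \cite{Levit,SDT}.

Section 2 states the main theorem and describes the scheme. Section 3 shows that the theorem is sharp, and Section 4 concludes. The proofs occupy the Appendices.

We write $\varphi$ and $Q$ for the standard normal density and upper tail, and put
\[
r=\frac{z}{2\vep},\qquad \ell=\ln r .
\]
Thus the normal-theory size is $4\sigma^2r^2$. A subscript $p$ on $\Pr$ or $\E$ means that $Z$ is Bernoulli with parameter $p$. Positive constants $C,c_0$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\delta$ and on a tolerance $\eta$, and are uniform for $\delta$ in compact subsets of $(0,1)$. The same holds for the threshold in the phrase ``for small $\vep$''. We write $\Os(x)$ for $O(x\ell^{C})$.

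\section{Estimation of Bounded-variable Means}

\subsection{Control of Maximum and Expected Sample Sizes}

Our main result bounds both costs at once.

\begin{theorem}\label{Tmain}
Let $\delta,\eta\in(0,1)$. For every $\vep\in(0,\frac12)$ there is a valid scheme with at most two stages such that, for every distribution on $[0,1]$,
\[
\bn\le n^*(\vep,\delta)+1\quad\text{surely},\qquad
\E[\bn]\le\frac{z^2\sigma^2}{\vep^2}+(1+\eta)\,4\sigma^2\,\frac z\vep\ln\frac1\vep+\frac C\vep .
\]
\end{theorem}

Note that $4\sigma^2\le1$. The confidence level is guaranteed for every $\vep$, and the bound on the maximum contains no unspecified constant.

\subsection{The Sampling Scheme}

Choose a maximum sample size $n$ and write
\begin{equation}\label{cap}
n=(r-1)^2+t,\qquad \tfrac23+\eta\le t\le r .
\end{equation}
Put $\tau=(t-\frac23)/(9r)$ and $\Omega=2\ln(r/t)+\eta\ell$. Define
\[
\rho(s)=\Big(1+\frac{\tau e^{s^2/2}}{1+s^2}\Big)^{-1},\qquad
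D(s)=\frac{z^2-3}{12}(s^3-s),\qquad
B(s)=\rho(s)\Big(s+\frac{D(s)}r\Big).
\]
Let $U_1,U_2,\ldots$ be uniform on $[0,1]$ and let $U_0$ be uniform on $[-1,1]$, all independent of each other and of the samples. Put $W_i=2Z_i-1$. Put $X_i=1$ if $Z_i\ge U_i$, and $X_i=-1$ otherwise. The scheme depends on a constant $K\ge1$.

\begin{description}
\item[First stage.] Take $m=\lceil Kr\rceil$ samples. Let $\wh v$ be the unbiased sample variance of $W_1,\ldots,W_m$, and put $k=\lceil (r^2+r\Omega)\,\wh v+Kr\rceil$.
\item[Second stage, case A: $m+k\ge n$.] Take $n-m$ more samples and put $T=U_0+\sum_{i=1}^nX_i$. Report $\wh\mu_A=(1+\wh y)/2$, where $\wh y$ solves
\begin{equation}\label{est}
\wh y+\frac{B(\sqrt r\,\wh y)}{\sqrt{rn}}=\frac Tn .
\end{equation}
\item[Second stage, case B: $m+k<n$.] Take $k$ more samples and report their average $\wh\mu_B$.
\end{description}

With $B(s)=s$, equation \eqref{est} would give a smoothed Hodges--Lehmann estimator. The cubic $D$ makes the bound on its error probability constant near $\mu=\frac12$, to within a vanishing fraction of the effect of one sample. The factor $\rho$ removes the shrinkage away from $\frac12$, which makes it safe to switch to the sample mean.

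\begin{theorem}\label{Tscheme}
Let $\delta,\eta\in(0,1)$. There is $K=K(\delta,\eta)$ such that, for small $\vep$ and every integer $n$ satisfying \eqref{cap}, the scheme is well defined and has the following properties for every distribution on $[0,1]$:
\[
\Pr\{|\wh\mu-\mu|<\vep\}>1-\delta,\qquad \bn\le n,\qquad
\E[\bn]\le4\sigma^2r^2+4\sigma^2r\Big(2\ln\frac rt+\eta\ln r\Big)+2Kr+2 .
\]
\end{theorem}

For small $\vep$, Theorem \ref{Tmain} is obtained with $n=\lceil(r-1)^2+\frac34\rceil$.

\section{Optimality of the Sampling Scheme}

\subsection{Lower Bounds for Sequential Schemes}

The next theorem allows any number of stages and uses validity only for Bernoulli variables.

\begin{theorem}\label{Tlower}
Let $\delta\in(0,1)$. For small $\vep$, every valid scheme satisfies
\begin{equation}\label{low1}
\sup_p\E_p[\bn]\ge(r-1)^2-\Os(r^{-1/2}).
\end{equation}
If $\sup_p\E_p[\bn]\le(r-1)^2+t$ with $1\le t\le r$, then
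\begin{equation}\label{low2}
\sup_p\big\{\E_p[\bn]-4p(1-p)r^2\big\}\ge r\Big(2\ln\frac rt-\ln\ln r-C\Big).
\end{equation}
\end{theorem}

Define the \emph{regret} of a scheme as the supremum of $\E[\bn]-z^2\sigma^2/\vep^2$ over all distributions on $[0,1]$. Theorems \ref{Tscheme} and \ref{Tlower} match in the following sense.

\begin{theorem}\label{Ttrade}
Let $\delta,\eta\in(0,1)$. For small $\vep$,
\begin{equation}\label{nstar}
\Big\lceil\Big(\frac z{2\vep}-1\Big)^2-\eta\Big\rceil\le n^*\le\Big\lceil\Big(\frac z{2\vep}-1\Big)^2+\frac23+\eta\Big\rceil .
\end{equation}
For each $\beta\in[0,1)$, the infimum of the regret over all valid schemes with $\bn\le n^*+\vep^{-\beta}$ is
\[
(1-\beta+o(1))\,\frac z\vep\ln\frac1\vep\qquad(\vep\to0),
\]
and two stages suffice to attain this expression.
\end{theorem}

For $\eta\le\frac16$, the two sides of \eqref{nstar} differ by at most one. The case $\beta=0$ shows that the logarithmic term of Theorem \ref{Tmain} has the best possible constant.

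\subsection{Necessity of the Extra Sample}

Since the constant in Theorem \ref{Tmain} is locally uniform in $\delta$, the following result shows that $n^*+1$ cannot be replaced there by $n^*$.

\begin{theorem}\label{Tone}
Let $\delta_0\in(0,1)$. There are numbers $\delta_\vep$, tending to $\delta_0$ as $\vep\to0$, and a constant $C=C(\delta_0)$ with the following property for small $\vep$. If a scheme is valid for $(\vep,\delta_\vep)$ and $\bn\le n^*(\vep,\delta_\vep)$, then
\[
\Pr\nolimits_p\{\bn\ge n^*(\vep,\delta_\vep)-C/\vep\}=1\qquad\text{for all }p\in[0,1].
\]
\end{theorem}

\section{Conclusion}

A bounded mean can be estimated with guaranteed confidence in two stages, with at most one sample more than the best fixed design, and with an expected size that follows the unknown variance. We have shown that the extra sample is needed and have found the sharp trade-off between maximum size and regret. The results concern absolute error and allow randomization. We have not evaluated $K$ or the threshold on $\vep$ in Theorem \ref{Tscheme}, so using that scheme at a particular $\vep$ would require tracking these constants.

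\appendix

\section{Preliminary Results}

Throughout the Appendices $\vep$ is small, and
\[
h=2\vep=\frac zr,\quad g=z\varphi(z),\quad y=2\mu-1,\quad s=\sqrt r\,y,\quad v=4\sigma^2,\quad w=1-v .
\]
Both $W_i$ and $X_i$ have mean $y$, the variance of $W_i$ is $v$, and $w=y^2+\E[1-W_1^2]$.

Let $\psi(a)=2Q(\sqrt a)$. Then $\psi'(a)=-\varphi(\sqrt a)/\sqrt a$, so $\psi$ is decreasing and convex. Moreover $1-\psi(a)\le\sqrt a$, the functions $a\psi'(a)$ and $a^{3/2}\psi''(a)$ are bounded, and
\begin{equation}\label{psi}
\psi(z^2(1+x))=\delta-g\Big(x-\frac{z^2+1}4x^2\Big)+O(|x|^3)\qquad(x\ge-\tfrac12).
\end{equation}

\begin{lemma}\label{Lrho}
Let $0<\tau\le\frac19$, $\br=1-\rho$ and $F(s)=s^2-s^2\rho^2+2(s\rho)'-2$. For all real $s$,
\[
\br\ge\frac\tau2,\qquad F\ge\br-9\tau,\qquad (s\rho)'\le\frac54,\qquad
|\rho^{(j)}|\le C\rho\br(1+|s|)^j\quad(j=1,2,3).
\]
\end{lemma}

\begin{proof}
Let $G(s)=e^{s^2/2}/(1+s^2)$. The first bound follows from $G\ge\sqrt e/2$. The last holds because $\rho$ is the logistic function of $-\ln(\tau G)$, where $(\ln G)'=s(s^2-1)/(s^2+1)$ has bounded first and second derivatives. Differentiation gives
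\[
(s\rho)'=\rho-\rho\br\,\frac{s^2(s^2-1)}{s^2+1},\qquad
F=\br\Big[s^2\br-2+\frac{4\rho s^2}{1+s^2}\Big].
\]
The first identity gives the third bound. If $s^2\ge6$, the bracket is at least $3\br-2+3\rho=1$. If $s^2<6$, then $\br\le\tau G\le3\tau$, and so $F\ge-2\br\ge\br-9\tau$.
\end{proof}

\begin{lemma}\label{Lbin}
Suppose $n=r^2+O(r)$, $y=\Os(r^{-1/2})$, $c=\Os(r^{-1/2})$ and $u=z+\Os(r^{-1})$. Let $b=\sqrt{n(1-y^2)}$. Then
\[
\Pr\Big\{\Big|\frac{T-ny}b-c\Big|\ge u\Big\}\le\psi\Big(\frac{u^2}{1+c^2}\Big)
+g\Big[\frac2{3r^2}-\frac{z^2-3}6\Big(c^4-\frac{4yc}r+\frac1{r^2}\Big)\Big]+\Os(r^{-5/2}).
\]
\end{lemma}

\begin{proof}
The variable $(\sum_{i\le n}X_i-ny)/b$ lives on a lattice of span $2/b$. Its third and fourth cumulants are $-2y/b$ and $-2/n+\Os(r^{-3})$. Stirling's formula gives the local Edgeworth expansion (cf.\ \cite{Esseen}): uniformly over lattice points $|x|\le\ell$, the mass at $x$ is
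\[
\frac2b\,\varphi(x)\Big[1-\frac{y(x^3-3x)}{3b}-\frac{x^4-6x^2+3}{12n}+\Os(r^{-3})\Big].
\]
The mass of $|x|>\ell$ is $O(r^{-3})$ by Hoeffding's inequality. Sum by the midpoint rule, whose correction term is $-\frac1{24}(2/b)^2\varphi'(x)$. At the midpoints of the lattice, the distribution function is then $H(x)+\Os(r^{-5/2})$, where
\[
H(x)=1-Q(x)+\varphi(x)\Big[\frac{y(x^2-1)}{3r}+\frac{x^3-x}{12r^2}\Big].
\]
Adding $U_0$ interpolates linearly between these midpoints. At each of $x=c\pm u$, the interpolation error is at most $\frac18(2/b)^2g+\Os(r^{-5/2})$. Hence the probability in question is at most
\[
1-H(c+u)+H(c-u)+g/r^2+\Os(r^{-5/2}).
\]
The derivative of $(x^2-1)\varphi(x)$ at $z$ is $-g(z^2-3)$, so this bound equals
\[
Q(u+c)+Q(u-c)+g\Big[\frac{2(z^2-3)yc}{3r}-\frac{z^2-1}{6r^2}+\frac1{r^2}\Big]+\Os(r^{-5/2}).
\]
Finally, $\psi(u^2/(1+c^2))=2\E[Q(u+cN)]$ for a standard normal $N$. Expanding in $c$ gives
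\[
Q(u+c)+Q(u-c)=\psi\Big(\frac{u^2}{1+c^2}\Big)-\frac{c^4}6(u^3-3u)\varphi(u)+O(c^6).
\]
Since $1-\frac{z^2-1}6=\frac23-\frac{z^2-3}6$, the lemma follows.
\end{proof}

\begin{lemma}\label{Lbeta}
Let $p$ have density proportional to $p^{\alpha}(1-p)^{\beta}$, with $\alpha,\beta\ge1$. Put $M=\alpha+\beta$ and $Y=(\alpha-\beta)/M$, and suppose $h^2<1-Y^2$. Then every interval of length $2\vep$ has probability at most
\[
\frac{1-\psi(A)}{1-1/(16M^2)},\qquad\text{where}\quad A=-\Big(M+\frac32\Big)\ln\Big(1-\frac{h^2}{1-Y^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\theta=\alpha/M$ and $V=\theta(1-\theta)=(1-Y^2)/4$. The density is proportional to $e^{-Mf(p)}$, where $f(\theta)=0$ and $f'(p)=(p-\theta)/(p(1-p))$. Write $\{f\le I\}=[\theta-b_-,\theta+b_+]$, and let $x$ be half the length of this interval. From $p(1-p)=V+(1-2\theta)(p-\theta)-(p-\theta)^2$ we obtain
\[
\frac{dx}{dI}=x\Big(\frac V{b_-b_+}-1\Big)\ge\frac{V-x^2}x .
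\]
Therefore $e^{-MI(x)}/(1-x^2/V)^{M/2}$ is nondecreasing on $(0,\sqrt V)$. The most probable interval of length $2\vep$ is a level set of $f$. By the monotone ratio just found, its probability is
\[
\frac{\int_0^\vep e^{-MI(x)}dx}{\int_0^{1/2}e^{-MI(x)}dx}
\le\frac{\int_0^{\vep/\sqrt V}(1-x^2)^{M/2}dx}{\int_0^1(1-x^2)^{M/2}dx}.
\]
The substitution $1-x^2=e^{-\xi^2}$ turns the last integrand into
\[
e^{-(M+3/2)\xi^2/2}\Big(\frac{\xi^2/2}{\sinh(\xi^2/2)}\Big)^{1/2}d\xi .
\]
The second factor lies between $1-\xi^4/48$ and $1$, because $1\le\sinh(a)/a\le e^{a^2/6}$. Use the upper bound in the numerator and the lower bound in the denominator.
\end{proof}

\section{Proof of Theorem \ref{Tscheme}}

By \eqref{cap} and Lemma \ref{Lrho},
\begin{equation}\label{orders}
1/r=O(t/r),\qquad t/r=O(\tau),\qquad\tau=O(\br),\qquad\eta\ell\le\Omega\le4\ell .
\end{equation}
Since $\rho\le\min\{1,(1+s^2)e^{-s^2/2}/\tau\}$, we have $\sup|B'|=\Os(1)$. The left side of \eqref{est} is thus an increasing bijection of the real line. Also $m<n$, so the scheme is well defined. The bounds on $\bn$ follow from $\bn=\min\{n,m+k\}$ and $\E[\wh v]=v$. It remains to bound the error probability.

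We regard both $\wh\mu_A$ and $\wh\mu_B$ as defined on the infinite sample sequence, whichever case occurs. Let $e_A$ and $e_B$ be their conditional probabilities of erring by at least $\vep$, given $(Z_i,U_i)_{1\le i\le m}$. Put
\[
B_0=\frac{B(s+h\sqrt r)+B(s-h\sqrt r)}2,\qquad
B_1=\frac{B(s+h\sqrt r)-B(s-h\sqrt r)}{2h\sqrt r}.
\]
For $|y|<1$, equation \eqref{est} shows that $\wh\mu_A$ errs exactly when $|(T-ny)/b-c|\ge u$, where
\begin{equation}\label{uc}
b=\sqrt{n(1-y^2)},\qquad u=\frac{h(\sqrt n+B_1)}{\sqrt{1-y^2}},\qquad c=\frac{B_0}{\sqrt{r(1-y^2)}} .
\end{equation}

\begin{lemma}\label{LA}
If $s^2\le8\ell$, then $\E[e_A]\le\delta-c_0r^{-2}$.
\end{lemma}

\begin{proof}
Write $B=s-s\br+\rho D/r$. Within distance $h\sqrt r=z/\sqrt r$ of $s$, the function $\br$ changes by a bounded factor, and $B''$ and $B'''$ are $\Os(\br)$, by Lemma \ref{Lrho} and \eqref{orders}. Taylor's formula gives
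\[
B_0=s\rho+\frac Dr+\Os\Big(\frac\br r\Big),\qquad
B_1=(s\rho)'+\frac{D'}r+\Os\Big(\frac\br r\Big).
\]
In particular, $B_0-s$ and $B_1-1$ are $\Os(\br)$. Since $\sqrt n=r-1+t/(2r)+O(t/r^2)$,
\[
\frac{u^2}{1+c^2}=\frac{h^2(\sqrt n+B_1)^2}{1-(s^2-B_0^2)/r}
=z^2\Big[1+\frac Fr+\frac{t+2D'-2sD}{r^2}+\Os\Big(\frac\br{r^2}\Big)\Big].
\]
The bracket is $1+\Os(\br/r)$. Also $\sqrt r\,c=s+\Os(\br)$, so that
\[
c^4-\frac{4yc}r+\frac1{r^2}=\frac{s^4-4s^2+1}{r^2}+\Os\Big(\frac\br{r^2}\Big).
\]
The polynomial $D$ satisfies $2D'-2sD=-\frac{z^2-3}6(s^4-4s^2+1)$. When we apply Lemma \ref{Lbin} and \eqref{psi}, the two quartic terms therefore cancel, leaving
\[
\E[e_A]\le\delta-g\Big[\frac Fr+\frac{t-2/3}{r^2}\Big]+\Os(\br\,r^{-3/2}).
\]
The bracket equals $(F+9\tau)/r\ge\br/r$. Hence $\E[e_A]\le\delta-g\br/(2r)$, and $\br\ge c_0/r$ by \eqref{orders}.
\end{proof}

\begin{lemma}\label{LB}
If $K$ is large enough, then $\E[e_B]\le\delta-c_0/r$ for every distribution.
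\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$. We may assume $v>0$. Put $a=K/(rv)\ge1/r$. If $a\ge2/(\delta z^2)$, Chebyshev's inequality gives $e_B\le v/(kh^2)\le\delta/2$.

Suppose that $a<2/(\delta z^2)$. Since $\E|W_1-y|^3\le2v$, the Berry--Esseen inequality gives
\begin{equation}\label{BE}
e_B\le\psi(kh^2/v)+C/\sqrt{kv}.
\end{equation}
Let $\xi=\wh v/v+a$, so that $k\ge r^2v\xi$ and $\E[\xi]=1+a$. The sample variance is the average, over all orderings of the sample, of a mean of $\lfloor m/2\rfloor$ independent copies of $(W_1-W_2)^2/2\in[0,2]$. Thus $\mathrm{Var}(\wh v)\le6v/m$ and $\mathrm{Var}(\xi)\le6a/K^2$. We claim that
\[
e_B\le\psi(z^2(1+a))+z^2\psi'(z^2(1+a))(\xi-1-a)+C(\xi-1-a)^2+Ca/K .
\]
For $\xi\ge\frac12$ this follows from \eqref{BE} and Taylor's formula. For $\xi<\frac12$ the right side is at least $1$ when $C\ge4$. Taking expectations, and using that $a$ is bounded, we get $\E[e_B]\le\delta-c_0a+Ca/K$. The lemma follows for large $K$.
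\end{proof}

\begin{lemma}\label{LG}
Let $K\ge(208/\eta)^2$. There is a first-stage event $\mathcal G$, of probability at least $1-4r^{-3}$, on which the following hold. If $rw\le2\Omega$, then $\wh v\ge v-\eta\ell/(8r)$. If $rw>2\Omega$, then case B occurs.
\end{lemma}

\begin{proof}
Let $\wh\kappa$ and $\overline W$ be the first-stage averages of $1-W_i^2$ and $W_i$. Put $\kappa=\E[\wh\kappa]$ and $\wh w=\wh\kappa+\overline W{}^2$. Then $1-\wh w\le\wh v\le1-\wh w+2/m$. The relative entropy between Bernoulli laws with parameters $x$ and $\kappa$ is at least $(\sqrt x-\sqrt\kappa)^2$. Hoeffding's inequalities \cite{Hoeffding} therefore show that, with probability at least $1-4r^{-3}$,
\[
(\sqrt{\wh\kappa}-\sqrt\kappa)^2\le3\ell/m,\qquad(\overline W-y)^2\le6\ell/m .
\]
Call this event $\mathcal G$. On it, the triangle inequality in the plane gives $|\sqrt{r\wh w}-\sqrt{rw}|\le3\sqrt{\ell/K}$.

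If $rw\le2\Omega\le8\ell$, then $|r\wh w-rw|\le26\ell/\sqrt K\le\eta\ell/8$, which is the first assertion. If $rw>2\Omega$, then likewise $r\wh w\ge2\Omega-\eta\ell/8\ge3\Omega/2$. Hence $m+k\le r^2-r\Omega/2+O(r)<n$.
\end{proof}

We now fix $K$ as in Lemmas \ref{LB} and \ref{LG} and complete the proof. The error probability of the scheme is $P=\E[e_A\mathbf 1_{\text{case A}}+e_B\mathbf 1_{\text{case B}}]$. If $rw>2\Omega$, these two lemmas give $P\le\E[e_B]+4r^{-3}<\delta$.

Assume from now on that $rw\le2\Omega$, so that $s^2\le8\ell$. On $\mathcal G$ we have $k/(r^2v)\ge1+(\Omega-\eta\ell/4)/r$. By \eqref{BE} and \eqref{psi},
\begin{equation}\label{eB}
e_B\le\delta-\frac gr\Big(\Omega-\frac{\eta\ell}4\Big)+O(1/r)\qquad\text{on }\mathcal G.
\end{equation}
Let $\Delta=\sum_{i\le m}(X_i-y)/b$ and $f=\sqrt{n/(n-m)}=1+O(1/r)$. The Berry--Esseen inequality for $X_{m+1},\ldots,X_n$ gives
\[
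e_A=Q\big(f(u+c-\Delta)\big)+Q\big(f(u-c+\Delta)\big)+O(1/r).
\]
For $a>0$ and real $x$, we have $0\le Q(a+x)+Q(a-x)-2Q(a)\le x^2$. Consequently, for every outcome of the first stage,
\begin{equation}\label{eA}
\psi(u^2)-O(1/r)\le e_A\le\psi(u^2)+C(c^2+\Delta^2)+O(1/r).
\end{equation}

Case (i): $s^2\le\Omega-\eta\ell/2$. Lemma \ref{Lrho} gives $B_1\le2$, so $u^2\le z^2(1+s^2/r+O(1/r))$ by \eqref{uc}. Thus $e_A\ge\delta-gs^2/r-O(1/r)$. Comparison with \eqref{eB} shows that $e_B\le e_A$ on $\mathcal G$. By Lemma \ref{LA}, $P\le\E[e_A]+4r^{-3}<\delta$.

Case (ii): $s^2>\Omega-\eta\ell/2$. Now $s^2>\eta\ell/2$ and $e^{-s^2/2}\le(t/r)r^{-\eta/4}$. Hence $\rho=\Os(r^{-\eta/4})$ within distance $h\sqrt r$ of $s$, and $B_0,B_1=O(1)$. It follows that $c^2=O(1/r)$ and $u^2=z^2(1+s^2/r+O(1/r))$. By \eqref{eB} and \eqref{eA},
\[
\max\{e_A,e_B\}\le\delta-\frac{g\eta\ell}{2r}+C\Delta^2+O(1/r)\qquad\text{on }\mathcal G.
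\]
Since $\E[\Delta^2]=m/n=O(1/r)$, we again have $P<\delta$. Theorem \ref{Tscheme} is proved.

\section{Proof of Theorem \ref{Tlower}}

We may assume that $N(y)=\E_{(1+y)/2}[\bn]$ is bounded. Let $\pi$ be the prior on $y\in(-1,1)$ with density proportional to $(1-y^2)^{(r-1)/2}$. Put
\[
\Psi(y,x)=\psi\Big(\frac{h^2(1+h^2/2)(x+r-\frac12)}{1-y^2}\Big),
\]
which is convex and decreasing in $x\ge0$.

Given the data at termination, $p=(1+y)/2$ has the density of Lemma \ref{Lbeta}. Here $\alpha$ and $\beta$ are $(r-1)/2$ plus the numbers of ones and zeros, and $M=\bn+r-1$. Beta integrals show that the posterior mean of $1/(1-y^2)$, and the ratio of its posterior variance to its squared mean, are respectively
\begin{equation}\label{mom}
\frac{1+1/M}{1-Y^2}\qquad\text{and}\qquad
\frac{(M-1)(M-2)}{M(M+1)}\Big(1-\frac{4(M-1)}{M^2(1-Y^2)}\Big)^{-1}-1 .
\end{equation}

\begin{lemma}\label{Lbayes}
Every valid scheme satisfies $\int\Psi(y,N(y))\,d\pi\le\delta+\Os(r^{-5/2})$.
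\end{lemma}

\begin{proof}
The posterior mean of $y$ is $MY/(M+2)$, and $\int e^{\sqrt r|y|}d\pi\le C$. By the inequalities of Jensen and Markov, $|Y|\le6\ell/\sqrt r$ except with probability $O(r^{-3})$. Fix data for which this holds.

In Lemma \ref{Lbeta} we have $1-\psi(A)\le\sqrt A=O(\sqrt M/r)$. As $M\ge r-1$, the posterior error probability is at least $\psi(A)-O(r^{-5/2})$.

Let $\Xi=h^2(1+h^2/2)(M+\frac12)/(1-y^2)$, so that $\psi(\Xi)=\Psi(y,\bn)$, and let $\bar A$ be its posterior mean. By \eqref{mom},
\[
A=\frac{(M+\frac32)h^2}{1-Y^2}\Big(1+\frac{h^2}2+\Os(r^{-3})\Big)\le\bar A\,(1+\Os(r^{-3})).
\]
Hence $\psi(A)\ge\psi(\bar A)-\Os(r^{-3})$. Again by \eqref{mom}, $\Xi/\bar A$ is at least $\frac12$ and has posterior variance $O(Y^2/M+M^{-2})=\Os(1/(rM))$. Since $a^{3/2}\psi''(a)$ is bounded and $\bar A=O(M/r^2)$, Taylor's formula gives
\[
\E[\psi(\Xi)\mid\text{data}]\le\psi(\bar A)+\Os\big(\sqrt{\bar A}/(rM)\big)=\psi(\bar A)+\Os(r^{-5/2}).
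\]
Averaging over the data yields $\E[\Psi(y,\bn)]\le\delta+\Os(r^{-5/2})$. Now apply Jensen's inequality conditionally on $y$.
\end{proof}

\begin{lemma}\label{Lconst}
Let $n=(r-1)^2+t$, where $t$ is real and $|t|\le r$. Then
\[
\int\Psi(y,n)\,d\pi=\delta-\frac{gt}{r^2}+O\Big(\frac{1+|t|}{r^3}\Big).
\]
\end{lemma}

\begin{proof}
We have $\Psi(y,n)=\psi(z^2(1+x))$, where
\[
1+x=\Big(1+\frac{z^2}{2r^2}\Big)\Big(1+\frac{t+1/2}{r(r-1)}\Big)\frac{1-1/r}{1-y^2}\ge\frac12 .
\]
By \eqref{mom} with $M=r-1$ and $Y=0$, the last factor has mean $1$ and variance $2/(r(r-3))$ under $\pi$. Up to errors $O((1+|t|)r^{-3})$, the mean of $x$ is therefore $(t+\frac{z^2+1}2)/r^2$ and the mean of $x^2$ is $2/r^2$. The mean of $|x|^3$ is $O(r^{-3})$. Substitute these values in \eqref{psi}.
\end{proof}

To prove the theorem, suppose $N(y)\le n=(r-1)^2+t$ for all $y$, with $|t|\le r$. The two lemmas give
\begin{equation}\label{key}
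\int\big[\Psi(y,N(y))-\Psi(y,n)\big]d\pi\le\frac{gt}{r^2}+O\Big(\frac{|t|}{r^3}\Big)+\Os(r^{-5/2}),
\end{equation}
and the integrand is nonnegative. If $\sup N\le(r-1)^2$, we may take $t=\max\{-1,\sup N-(r-1)^2\}$. Then \eqref{key} forces $t\ge-\Os(r^{-1/2})$, which proves \eqref{low1}.

Now let $1\le t\le r$. Let $R\ge0$ be the left side of \eqref{low2}, and put $s_0=\sqrt{R/r+3}$. We may assume $s_0^2\le3\ell$, since otherwise \eqref{low2} holds. For $s_0\le s\le s_0+1/s_0$,
\[
N(y)\le r^2-rs^2+R\le r^2-3r\le n-r .
\]
On this set the integrand of \eqref{key} is at least $c_0/r$, and the set has $\pi$-measure at least $c_0e^{-s_0^2/2}/s_0$. Therefore $e^{-s_0^2/2}\le Ct\sqrt\ell/r$, which gives \eqref{low2}.

\section{Proofs of Theorems \ref{Tmain} and \ref{Ttrade}}

A scheme with $\bn\le n$ can be run on a fixed sample of size $n$. Thus \eqref{nstar} follows from Theorem \ref{Tscheme} and \eqref{low1}.

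For small $\vep$, \eqref{nstar} gives $n^*\ge(r-1)^2-\frac14$, so $n=\lceil(r-1)^2+\frac34\rceil$ is at most $n^*+1$. Apply Theorem \ref{Tscheme} with this $n$ and with tolerance $\min\{\eta,\frac1{12}\}$. Since $2r=z/\vep$ and $\ln r=\ln(1/\vep)+O(1)$, this proves Theorem \ref{Tmain} for small $\vep$. For the remaining $\vep$, use a valid one-stage scheme of size $n^*$. There $n^*\le\lceil\ln(2/\delta)/(2\vep^2)\rceil\le C$ by Hoeffding's inequality.

For the last assertion of Theorem \ref{Ttrade}, the lower bound is \eqref{low2} with $t=\vep^{-\beta}+2$. The upper bound is Theorem \ref{Tmain} if $\beta=0$, and Theorem \ref{Tscheme} with $n=n^*+\lfloor\vep^{-\beta}\rfloor$ if $\beta>0$. In both cases $\eta$ is arbitrary.

\section{Proof of Theorem \ref{Tone}}

Let $n=n^*(\vep,\delta_0)$. Let $\delta=\delta_\vep$ be the infimum of $\sup_p\Pr_p\{|\wh p-p|>\vep\}$ over estimators $\wh p$ based on $n$ Bernoulli samples. Such an estimator is a finite list of probability measures on $[0,1]$, and the supremum is lower semicontinuous under weak convergence. So the infimum is attained. Passing from $Z_i$ to $X_i$ extends the guarantee to all distributions, and hence $n^*(\vep,\delta)=n$. Applying \eqref{nstar} to $\delta_0$ and to any smaller fixed level shows that $\delta_\vep\to\delta_0$. Note that $\vep$ is of order $n^{-1/2}$.

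Suppose that a valid scheme with $\bn\le n$ stops by time $n-k$ with positive probability for some $p$, where $k$ is a sufficiently large multiple of $\sqrt n$. We shall construct an estimator whose maximum error probability is below $\delta$, which is a contradiction.

We may assume that the estimate $\wh p$ of the scheme lies in $[\vep,1-\vep]$. Let $S$ count the ones among all $n$ samples, observed or not. There is a string of $n-k$ outcomes, with $j_0$ ones say, on which the scheme stops with positive probability. Hence, for some number $x_0$,
\begin{equation}\label{early}
\Pr\{x_0\le\wh p\le x_0+\vep\mid S=j\}>0\qquad\text{for }j=j_0\text{ and }j=j_0+k .
\end{equation}

\emph{Step 1: a strict gain on an interval.} We use the monotone rearrangement of Karlin and Rubin \cite{KR}. Let $\wt S$ be $S$ plus an independent uniform variable on $[0,1]$. Its density is at most $1$. For $x\in[\vep,1-\vep]$, define $a(x)\in[0,n+1]$ by $\Pr_x\{\wt S\ge a(x)\}=\Pr_x\{\wh p\ge x\}$. Put
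\[
d_j=\Pr\{\wt S\ge a(x)\mid S=j\}-\Pr\{\wh p\ge x\mid S=j\},\qquad
\Lambda_j=\frac{\Pr_p\{S=j\}}{\Pr_x\{S=j\}},
\]
and $j^*=\min\{n,\lfloor a(x)\rfloor\}$. Then
\begin{equation}\label{NP}
\Pr\nolimits_p\{\wt S\ge a(x)\}-\Pr\nolimits_p\{\wh p\ge x\}=\sum_jd_j(\Lambda_j-\Lambda_{j^*})\Pr\nolimits_x\{S=j\},
\end{equation}
and every nonzero term has the sign of $p-x$. Taking $p\in(x,1-\vep]$ shows that $a(x)\le a(p)$. The function $a$ is also left-continuous. So there is a nondecreasing $q:\mathbb R\to[\vep,1-\vep]$ with $\{q(\wt S)\ge x\}=\{\wt S\ge a(x)\}$.

By \eqref{NP}, neither one-sided error probability of $q(\wt S)$ exceeds that of $\wh p$. Both are thus at most $\delta\le\delta_0$, and Chebyshev's inequality gives $|a(x)-nx|\le C\sqrt n$. Consequently $|nq(\xi)-\xi|\le C\sqrt n$ on $[0,n+1]$.

Take $x\notin[x_0,x_0+\vep]$ with $j_0+C\sqrt n\le nx\le j_0+k-C\sqrt n$, where $C$ is so large that $\vep<x<1-\vep$ and $j_0<j^*<j_0+k$. Put $p=x+\vep$ in \eqref{NP}. By \eqref{early}, the term $j=j_0$ (if $x<x_0$) or the term $j=j_0+k$ (if $x>x_0+\vep$) is at least a positive number $\gamma$ that does not depend on $x$. So the error probability of $q(\wt S)$ is at most $\delta-\gamma$ for all $p$ in an interval $J$ of length at least $(k-C\sqrt n)/(2n)$.

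\emph{Step 2: spreading the gain.} Let $\xi_0$ be $n$ times the midpoint of $J$. For each $p$, the set $\{\xi\in[0,n+1]:|q(\xi)-p|\le\vep\}$ is an interval, whose endpoints $a_1,a_2$ satisfy $a_2-a_1\ge1-\delta$. Since $k/\sqrt n$ is large, this interval is at distance more than $1$ from $\xi_0$ whenever $p\notin J$. Consider the estimator
\[
q\big(\wt S+\theta\,\mathrm{sgn}(\wt S-\xi_0)\,e^{-L|\wt S-\xi_0|}\big),
\]
where $L$ is large and then $\theta>0$ is small, both allowed to depend on $n$ and $\gamma$. Its error probability differs from that of $q(\wt S)$ by at most $4\theta$. It therefore stays uniformly below $\delta$ on $J$, and also wherever the error probability of $q(\wt S)$ is at most $\delta/2$.

Consider any other $p$, say with $a_1>\xi_0+1$; the other side is symmetric. Such $p$ are bounded away from $0$. The density of $\wt S$ on $(a_1-\theta,a_1)$ is at least some $\gamma'>0$ independent of $p$ and of small $\theta$. This is clear for $p\le1-\delta/(4n)$. For larger $p$ we have $a_2=n+1$, so an error probability above $\delta/2$ forces $a_1\ge n+\delta/4$, and the density there is at least $\frac34$.

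The perturbation adds to the interval a segment of length at least $\theta e^{-L(a_1-\xi_0)}$ at $a_1$. It removes one of length at most $2\theta e^{-L(a_2-\xi_0)}$ at $a_2$. The error probability thus falls by at least
\[
\theta e^{-L(a_1-\xi_0)}\big(\gamma'-2e^{-L(1-\delta)}\big)\ge\tfrac12\gamma'\theta e^{-L(n+1)} .
\]
The maximum error probability is now below $\delta$. This contradiction proves Theorem \ref{Tone}.

\end{document}
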